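# A THRESHOLD FUNCTION FOR QUANTUM ON-LINE UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent, uniformly random vertices $u^{(1)},\dots,u^{(m)}$ of $\{-1,1\}^n$ are presented once each, and an on-line algorithm must find a vertex $w$ with $\langle w,u^{(t)}\rangle\ge0$ for every $t$. We construct an algorithm that keeps only $n$ qubits between examples and succeeds with probability tending to one when $m\le cn\log\log n/\log n$. For every fixed $\delta>0$, this order is optimal among all on-line algorithms with at most $n^{2-\delta}$ qubits. Classical on-line algorithms with at most $n^{2-\delta}$ bits fail once $m\ge C_\delta n/\log n$. Between the two thresholds, $n$ qubits therefore accomplish a task that requires $n^{2-o(1)}$ bits. Qubits are assumed noiseless, and running time is unrestricted in both models.

**Key words.** threshold function, binary perceptron, on-line learning, finite memory, quantum streaming, uncertainty principle

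**AMS subject classifications.** 68Q12, 68W27, 60C05, 81P45

## 1. Information and quantum memory

How many random inequalities can be satisfied by an algorithm that sees each of them once and has no room to write them down? Put $\mathbb B=\{-1,1\}$, and let the examples $u^{(1)},\dots,u^{(m)}$ be independent and uniform on $\mathbb B^n$. We seek $w\in\mathbb B^n$ such that

$$\langle w,u^{(t)}\rangle\ge0\qquad(1\le t\le m).\tag{1.1}$$

A solution exists with high probability when $m$ is a small constant multiple of $n$ (Kim and Roche [11]).

The on-line version descends from Komlós's question about the information that one bit can retain about a Bernoulli sequence [18]. Fang and Venkatesh [4] showed that harmonic update, which keeps one bit for each component of $w$, has threshold $\sqrt{n/\log n}$. They asked whether more elaborate update rules can narrow the gap to $n$. Majority rule, which can be run with $n$ counters, has threshold $n/(\pi\log n)$ [5]. We determine how far the gap can be narrowed by any memory of size at most $n^{2-\delta}$, classical or quantum. The best order is attained by replacing each bit of harmonic update with a qubit, and no classical memory of this size attains it.

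An *on-line algorithm with $q$ qubits* consists of an initial state of $q$ qubits, a quantum channel on them for each epoch $t$ and example $u$, and a final measurement with outcomes in $\mathbb B^n$. All of these may depend on $n$ and $m$. As in [4], only the memory carried between examples is counted. A classical algorithm with $q$ bits has random maps on $2^q$ states in place of the channels. Write $P(n,m)$ for the probability of *success*, that is, of (1.1).

Call $\langle w,u\rangle/\sqrt n$ the *field* of $u$. Our algorithm is outlined below; the operators in Q3 and Q4 are specified in section 3A.

**Coherent update.** The memory has $n$ qubits, with basis $\{|w\rangle:w\in\mathbb B^n\}$. Let $D$ be a large absolute constant.

- **Q1.** [Initialize.] Prepare the uniform superposition of all vertices. Set $t\leftarrow1$.
- **Q2.** [Set the margin.] Read $u^{(t)}$ and put $\mu_t=\frac1{10}\exp(-Dt\log n/n)$.
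- **Q3.** [Reshape.] Apply a unitary that turns the nearly Gaussian law of the field of $u^{(t)}$, approximately, into a law on $[3\mu_t,\infty)$ with mean at most $6\mu_t$ and variance one.
- **Q4.** [Repair.] Measure that field coarsely, and translate it upward if it is too small.
- **Q5.** [Iterate.] If $t<m$, increase $t$ and return to Q2. Otherwise measure every qubit and output the result.

The difficulty in (1.1) is that accommodating a new example disturbs the old ones. Multiplying the amplitudes by a function of the new field would violate no old inequality, but this operation is not an isometry. Along a fresh random direction, however, the memory resembles an oscillator in its ground state $\Omega(x)$. To first order, its correlation with an old example involves only one further state, $x\Omega(x)$.

If the density $f^2$ has mean $\mu'$ and variance one, the map $\Omega\mapsto f$, $x\Omega\mapsto(x-\mu')f$ is an isometry. It differs from a multiplication only through $\mu'$. Old examples therefore feel only the *mean* of the new field, and a positive variable of variance one can have a very small mean. This lets the margins shrink geometrically through order $\log\log n$ stages, each holding order $n/\log n$ examples.

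**Main Theorem.** *There is an absolute constant $c>0$ such that the following hold as $n\to\infty$, for every fixed $0<\delta<1$.*

(a) *If $m\le cn\log\log n/\log n$, then $P(n,m)\to1$ for coherent update.*

(b) *If $m\ge800\,n\log\log n/\log n$, then $P(n,m)\to0$ for every on-line algorithm with at most $n^{2-\delta}$ qubits.*

(c) *If $m\ge400\,n/(\delta\log n)$, then $P(n,m)\to0$ for every classical on-line algorithm with at most $n^{2-\delta}$ bits.*

**Corollary.** *For $n\le q\le n^{2-\delta}$, the function $n\log\log n/\log n$ is a threshold function for solving* (1.1) *on-line with $q$ qubits. If $n/\log n\ll m\le cn\log\log n/\log n$, then $n$ qubits suffice, whereas a classical on-line algorithm with success probability bounded away from zero needs $n^{2-o(1)}$ bits.*

*Remarks.*

*Size of the separation.* In this range of $m$ the exponent two cannot be improved. A classical algorithm can store all examples in $mn$ bits. On the other hand, a fixed vertex succeeds with probability $(\frac12+o(1))^m$, and the operators of the final measurement have total trace $2^q$. Hence $P(n,m)\le2^q(\frac12+o(1))^m$, and order $m$ qubits are necessary. We do not determine the best constants in the theorem.

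*Earlier work.* Dagan, Kur, and Shamir [3] proved a quadratic classical memory bound for linear separation, using order $n$ examples from a specially constructed distribution. In the on-line perceptron problem of Jo and Lee [8], it is the variables that arrive sequentially.

Exponential quantum space advantages are known for other streaming problems [6, 10, 13]. Recent examples concern learning from samples [21], random streams [1], and polynomial intersection [19]. Here the input consists of unbiased independent bits, the problem has no algebraic or planted structure, and the quantum algorithm is matched by a quantum converse.

*Borrowed ideas.* The oscillator approximation for spins goes back to Holstein and Primakoff [7]. Making a multiplication isometric on a small subspace recalls the Knill–Laflamme conditions [12]. States of low Fourier degree are also central to decoded quantum interferometry [9]. Part (b) purifies the random input, in the spirit of Zhandry [20]. Part (c) uses the pinning argument of Montanari [14] and Raghavendra and Tan [15].

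Section 2 collects the technical lemmas, and section 3 proves the theorem.

## 2. Preliminaries

**Notation.** Logarithms are natural, and $\ell=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_k$ may depend on $k$. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$. Throughout, $n$ is large.

The Pauli operators $X_i,Y_i,Z_i$ satisfy $Z_i|w\rangle=w_i|w\rangle$ and $YZ=iX$. The eigenvectors of $X$ are $|\pm\rangle$. For $I\subseteq\{1,\dots,n\}$, the product state $|I\rangle$ is $|-\rangle$ on $I$ and $|+\rangle$ elsewhere. The operator $N=\sum_i(1-X_i)/2$ counts *excitations*, and $\bar X=1-2N/n$. We write $\operatorname{ad}_AW=[A,W]$. Vectors may carry additional registers on which these operators do not act.

Our Fourier convention is $f(y)=\int\tilde f(\alpha)e^{i\alpha y}d\alpha$. When only $f'$ decays, we use

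$$f(y)=f(0)+\int\widetilde{f'}(\alpha)\,\frac{e^{i\alpha y}-1}{i\alpha}\,d\alpha.\tag{2.1}$$

For uniform $u\in\mathbb B^n$ and fixed $v\in\mathbb B^n$, put

$$x=x_u=\frac{\sum u_iZ_i}{\sqrt n},\qquad p=-\frac{\sum u_iY_i}{2\sqrt n},\qquad\zeta=\frac{\sum u_iv_iX_i}{\sqrt n},\qquad\partial W=\sqrt n\,[x_v,W].$$

For a random vector $\xi$, let $\|\xi\|_*=(\mathbb E\|\xi\|^2)^{1/2}$ and $\|\xi\|_{*k}=\|\xi\|_*+\sum_{y\in\{x,p,\zeta\}}\|y^k\xi\|_*$. By Cauchy–Schwarz,

$$\|\xi\|_{*1}^2\le C\|\xi\|_*\|\xi\|_{*2}.\tag{2.2}$$

A *rotation* $R$ is a finite formal product of factors $e^{i(\alpha_jx-\beta_jp)}$. Its length is $|R|=\sum(|\alpha_j|+|\beta_j|)$. As an operator, $R=\bigotimes_ir_{u_i}$, where $r_{-1}=Xr_1X\in SU(2)$. With $\alpha=\sum\alpha_j$ and $\beta=\sum\beta_j$, Taylor's theorem gives

$$r_{\pm1}=1\pm\frac{i(\alpha Z+\beta Y/2)}{\sqrt n}+O\Big(\frac{|R|^2}n\Big),\qquad\|r_{\pm1}-1\|\le\frac{|R|}{\sqrt n}.\tag{2.3}$$

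A *mixture* is a formal integral $W=\int R\,d\nu(R)$, where $\nu$ takes values in operators between finite-dimensional ancilla spaces. Ancillas start in the state $|0\rangle$, which we suppress. The norms $\|W\|_{[k]}=\int(1+|R|)^kd\|\nu\|$ are submultiplicative.

On $L^2(\mathbb R)$, let $\hat x$ be multiplication by the coordinate, $\hat p=-i\,d/dx$, and $\Omega(x)=(2\pi)^{-1/4}e^{-x^2/4}$. Replacing $x,p$ by $\hat x,\hat p$ turns a mixture $W$ into an operator $\hat W$. This substitution respects products and adjoints, and $[\hat x,\hat R]=\beta\hat R$.

**Technical lemmas.** In the first two lemmas, $\psi$ is a unit vector that does not depend on $u$.

**Lemma 2.1** (commutators). *Let $k\ge1$, $y\in\{x,p,\zeta\}$, and $d\in\{\partial,\operatorname{ad}_N\}$. Then*

(a) *$\|y^k\psi\|_*\le C_k$ and $\|\operatorname{ad}_y^kR\|\le C_k|R|(1+|R|)^{k-1}$;*

(b) *$\|(dR)\xi\|_*\le C|R|(1+|R|)\|\xi\|_{*1}$, even if $\xi$ depends on $u$;*

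(c) *$\|(d^kR)\psi\|_*\le C_k(1+|R|)^{2k}$.*

*Proof.* The summands of $y$ commute, so the first bound is Khintchine's inequality. For complex $|s|\le1$, conjugation by $e^{sy}$ changes each tensor factor of $R$ by $O(|s||R|/n)$. Thus $\|e^{sy}Re^{-sy}-R\|\le e^{C|s||R|}-1$. Cauchy's estimate on $|s|=(1+|R|)^{-1}$ completes (a).

By (2.3), $R^\dagger\partial R=\beta\zeta+O(|R|^2)$. Likewise, $R^\dagger[N,R]$ is a combination of $x$ and $p$ with coefficients $O(|R|)$, plus $O(|R|^2)$. This gives (b).

For (c), let $A$ be $\sum v_iZ_i$ or $N$. For $|s|\le1$, each factor of $e^{sA}Re^{-sA}$ is $r_{u_i}(1+E_i)$, where $\|E_i\|\le C|s||R|/\sqrt n$ and $\|\mathbb EE_i\|\le C|s||R|^2/n$. Independence gives $\|e^{sA}Re^{-sA}\psi\|_*^2\le e^{C|s||R|^2}$. Apply Cauchy's estimate on $|s|=(1+|R|)^{-2}$. □

**Lemma 2.2** (oscillator approximation). *If $\langle\psi,N\psi\rangle\le\varepsilon n$ and $\varepsilon\ge n^{-1/2}$, then every mixture $W$ satisfies*

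$$\|W\psi\|_*^2=\|\hat W\Omega\|^2+O(\varepsilon\|W\|_{[6]}^2),\qquad\|(\partial W)\psi\|_*^2=\|[\hat x,\hat W]\Omega\|^2+O(\varepsilon\|W\|_{[6]}^2).$$

*Proof.* Take rotations $R,R'$ and put $L=1+|R|+|R'|$. The Weyl relations give $\langle\hat R\Omega,\hat R'\Omega\rangle=e^\kappa$, where $\kappa$ is a quadratic form in the parameters and $\operatorname{Re}\kappa\le0$. By integration, it suffices to prove

$$\mathbb E\langle R\psi,R'\psi\rangle=e^\kappa+O(\varepsilon L^4),\qquad\mathbb E\langle(\partial R)\psi,(\partial R')\psi\rangle=\beta\beta'e^\kappa+O(\varepsilon L^6).$$

The matrix $\mathbb E\,r^\dagger r'$ is diagonal in the basis $|\pm\rangle$, with entries $\omega,\bar\omega=1+O(L^2/n)$. The first and second moments of $(Z,-Y/2)$ in $|+\rangle$ equal those of $(\hat x,\hat p)$ in $\Omega$. Hence $\omega=1+\kappa/n+O(L^3n^{-3/2})$. Since $|\omega|\le1$, the operator $Q=\mathbb ER^\dagger R'=\omega^{n-N}\bar\omega^N$ satisfies

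$$|Q-e^\kappa|\le CL^2N/n+CL^4n^{-1/2}.$$

This proves the first estimate.

Expand $\mathbb E(\partial R)^\dagger\partial R'$ as a sum over pairs of qubits $i,j$. Omitting one or two tensor factors changes $Q$ by $O(L^2/n)$. Also $[Z,r]^\dagger[Z,r']=\beta\beta'/n+O(L^3n^{-3/2})$. The terms with $i=j$ therefore contribute $\beta\beta'e^\kappa+O(\varepsilon L^6)$.

Put $F=\mathbb E[Z,r]^\dagger r'$ and $F'=\mathbb E\,r^\dagger[Z,r']$. These matrices have norm $O(L^2/n)$ and anticommute with $X$. The terms with $i\ne j$ sum to

$$\Big(\sum v_iF_i\Big)Q\Big(\sum v_jF_j'\Big)+O(L^6/n).$$

Each of the two sums is a combination of $a=\sum v_i(|+\rangle\langle-|)_i$ and $a^\dagger$, with coefficients $O(L^2/n)$. Cauchy–Schwarz gives $a^\dagger a\le nN$, and so $aa^\dagger\le n(N+1)$. These terms thus contribute $O(\varepsilon L^6)$. □

The remaining lemmas serve the converses. For $z\in\mathbb R^n$, let $R_z=\exp(\frac i2\sum z_iY_i)$.

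**Lemma 2.3** (translation). *Let $w\in\mathbb B^n$, and let $f'$ be a Schwartz function. For every vector $\xi$,*

$$\Big\|f(x_w)R_z\xi-R_zf\Big(x_w+\frac{\langle w,z\rangle}{\sqrt n}\Big)\xi\Big\|\le\frac{C(1+\|z\|)^2}{\sqrt n}\,\|(N+1)^{1/2}\xi\|\int|\widetilde{f'}(\alpha)|(1+|\alpha|)\,d\alpha.$$

*Proof.* We have $R_z^\dagger x_wR_z=x_w+\langle w,z\rangle/\sqrt n+E$, where

$$\sqrt n\,E=\sum w_i\big[(\cos z_i-1)Z_i+(\sin z_i-z_i)X_i+z_i(X_i-1)\big].$$

Thus $\sqrt n\|E\xi\|\le C\|z\|^2\|\xi\|+2\|z\|\|N^{1/2}\xi\|$. Minkowski's inequality over the qubits gives $\|N^{1/2}e^{i\alpha x_w}\xi\|\le\|N^{1/2}\xi\|+|\alpha|\|\xi\|$. Apply Duhamel's formula to each exponential in (2.1). □

For a fixed smooth step or bump rescaled to width $\tau\le1$, the integral in Lemma 2.3 is $O(\tau^{-2})$.

**Lemma 2.4** (few excitations). *Let $\mathbf U$ be an array of independent uniform signs, and let $\rho(\mathbf U)$ be a state of a $q$-qubit register $M$. Obtain $\mathbf V$ by resampling each entry independently with probability $\varepsilon$. Put $\sigma(\mathbf V)=\mathbb E[\rho(\mathbf U)\mid\mathbf V]$ and*

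$$\Psi=\sum_{\mathbf V}\mathbb P(\mathbf V)^{1/2}\,|\mathbf V\rangle\otimes|\sqrt{\sigma(\mathbf V)}\rangle,$$

*where the matrix $\sqrt\sigma$ is regarded as a vector in two copies of $M$. Then the number of excitations in the first register satisfies $\langle\Psi,N\Psi\rangle\le q/\varepsilon$.*

*Proof.* Entry $i$ contributes $\frac14\mathbb E\|\sqrt\sigma-\sqrt{\sigma'}\|_F^2$, where $\sigma,\sigma'$ correspond to the two values of $V_i$. Relative entropy satisfies $D(\sigma\|\tau)\ge\|\sqrt\sigma-\sqrt\tau\|_F^2$ [2]. Taking $\tau=(\sigma+\sigma')/2$ bounds the contribution by $I(V_i;M\mid\mathbf V_{-i})$.

Let $S$ contain each entry independently with probability $s$, and put $F(s)=I(\mathbf U_S;M\mid S)$. Then

$$F'(s)=\sum_iI(U_i;M,\mathbf U_{S\setminus\{i\}}\mid S).$$

By data processing, $F'$ is nondecreasing and $\sum_iI(V_i;M\mid\mathbf V_{-i})\le F'(1-\varepsilon)$. Finally, $\varepsilon F'(1-\varepsilon)\le F(1)\le q\log2$ by Holevo's bound. □

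**Lemma 2.5** (no short list). *Let $\mathbf U$ be a uniform $b\times n$ sign matrix with $n/\ell^3\le b\le n$. Fix $\mathcal A\subset\mathbb R^n$ with $\log|\mathcal A|=o(b)$. With probability $1-O(e^{-cb})$, we have $\|\mathbf U\|\le C\sqrt n$, and every $w\in\mathbb B^n$ with $\mathbf Uw\ge0$ is at distance at least $c\sqrt b$ from $\mathcal A$.*

*Proof.* The norm bound is the standard net estimate. Points $a\in\mathcal A$ with $\|a\|\le\sqrt n/2$ are far from every vertex. For any other $a$, symmetry and the Paley–Zygmund inequality give $\mathbb P\{\langle a,u\rangle\le-\sqrt n/4\}\ge c$. By Chernoff's bound and a union bound, each such $a$ has at least $cb$ rows with this property. Then $\mathbf Uw\ge0$ forces $\|\mathbf U(w-a)\|\ge c\sqrt{bn}$. □

We also use three standard estimates.

- *Jackson's theorem.* A function on $[-A,A]$ is within $C_k(A/d)^k\sup|f^{(k)}|$ of a polynomial of degree $d>k$.
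- *Talagrand's inequality* [16]. A convex $L$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2/L^2}$.
- *Matrix Chernoff bound* [17]. Suppose independent positive semidefinite $n\times n$ matrices have norm at most one, as does their expected sum. Then their sum has norm above $t\ge e$ with probability at most $n(e/t)^t$.

## 3. Proof of Main Theorem

Part A constructs one update and bounds the disturbance it causes. Part B accumulates these disturbances and proves (a). Part C shows that any successful algorithm must let its margins shrink geometrically, and that the uncertainty principle limits how far they can shrink. Part D treats classical memory.

### A. A single update

We take $c=\eta/D$ in (a), where $\eta>0$ is a small absolute constant. Then $\mu=\mu_t$ lies in $[\ell^{-\eta}/10,1/10]$. In parts A and B, put $\varepsilon=\ell^{-1/2}$.

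Write $a\preceq b$ if $a\le C\mu^{-C}b$, where $C$ may depend on a fixed index such as $k$. Only finitely many of these bounds constrain $\eta$, and none involves $D$.

*Reshaping.* Fix a smooth, even, real function $\varphi$ supported in $[-1,1]$ with $\int\varphi^2=1$. Put $\varphi_\mu(y)=\mu^{-1/2}\varphi(y/\mu)$ and

$$f(y)=\sqrt{1-\mu^2}\,\varphi_\mu(y-4\mu)+\mu\,\varphi_\mu(y-4\mu-d).$$

Choose $d\in[1/\mu,2/\mu]$ so that the density $f^2$ has variance one. Its support lies in $[3\mu,\infty)$ and its mean $\mu'$ is at most $6\mu$.

The pairs $\Omega,\hat x\Omega$ and $f,(\hat x-\mu')f$ are orthonormal. Let $\hat A$ be the rank-two partial isometry taking the first pair to the second. Weyl's inversion formula gives

$$\hat A=\iint a(\alpha,\beta)e^{i(\alpha\hat x-\beta\hat p)}d\alpha\,d\beta,\qquad a(\alpha,\beta)=\frac1{2\pi}\operatorname{tr}\big(\hat Ae^{-i(\alpha\hat x-\beta\hat p)}\big).$$

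Let $A$ be the mixture with the same coefficients. Integration by parts and the decay of $\Omega$ give $\|A\|_{[k]}\preceq1$. Since $\hat A$ is real, $\overline{a(\alpha,\beta)}=a(-\alpha,\beta)$, and so $A$ is a real matrix.

Using one ancilla qubit, define

$$H=A\otimes|1\rangle\langle0|-A^\dagger\otimes|0\rangle\langle1|,\qquad U=e^{\pi H/2}.$$

Step Q3 applies the unitary $U$. Put $T=1+H+H^2$ and $W=H+H^3$. Differentiating $e^{(\pi/2-s)H}\big(1+H\sin s+H^2(1-\cos s)\big)$ in $s$ gives

$$U=T+VW,\qquad V=\int_0^{\pi/2}(1-\cos s)e^{(\pi/2-s)H}ds.\tag{3.1}$$

The definition of $\hat A$ gives

$$\hat W=0,\qquad\hat T\Omega=f\otimes|1\rangle,\qquad[\hat x,\hat T]\Omega=\mu'f\otimes|1\rangle.\tag{3.2}$$

*Repair.* Let $J=\lfloor\frac1{100}\log_2n\rfloor$. Choose smooth nonnegative functions $\chi_0,\dots,\chi_J$ with $\sum\chi_j^2=1$ and $|\chi_j^{(k)}|\preceq2^{-jk}$, supported as follows:

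- $\chi_0$ in $[2\mu,\infty)$, and $\chi_1$ in $[-4,3\mu]$;
- $\chi_j$ in $[-2^{j+1},-2^{j-1}]$ for $2\le j<J$;
- $\chi_J$ in $(-\infty,-2^{J-1}]$.

As $\|x\|\le\sqrt n$, we may cut off $\chi_0$ and $\chi_J$ smoothly where $\sqrt n\le|y|\le2\sqrt n$. Then $\int|\tilde\chi_j|\preceq1$ for $0<j<J$, and $\int|\tilde\chi_j|\preceq\ell$ for $j=0,J$. For all $j$ and all $k\ge1$,

$$\int|\tilde\chi_j(\alpha)||\alpha|^kd\alpha\preceq2^{-j}.\tag{3.3}$$

Put $\theta_0=0$, $\theta_j=2^{j+5}$ for $j\ge1$, and $S_j=e^{-i\theta_jp}$. Steps Q3 and Q4 together apply the isometry

$$K=GU,\qquad G=\sum_jS_j\chi_j(x)\otimes|j\rangle,$$

and discard the ancillas. In the analysis we retain the ancillas, so that states remain vectors.

Convexity gives $\|H^j\|_{[k]}\le j^k\|H\|_{[0]}^{j-1}\|H\|_{[k]}$. For small $\eta$ we have $\|H\|_{[0]}=o(\ell)$. Summing the exponential series yields, for every fixed $k$,

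$$\|U\|_{[k]}\le n^{o(1)},\qquad\|K\|_{[k]}\le n^{k/100+o(1)}.\tag{3.4}$$

The matrix $K=K_u$ is real. Moreover,

$$K_u=X^uK_{\mathbf1}X^u,\qquad X^u=\prod_{i:\,u_i=-1}X_i,\tag{3.5}$$

and $K_{\mathbf1}$ commutes with permutations of the $n$ qubits.

**Assertion 1.** *Let $\psi$ be a unit vector independent of $u$. Then $\|[N,K]\psi\|_*\preceq1$, and $\|\chi_J(x)U\psi\|_*$ is negligible. If $\langle\psi,N\psi\rangle\le\varepsilon n$, then also*

$$\|(\partial K)\psi\|_*\le7\mu.$$

*Proof.* Use the identity $y^kB=\sum_i\binom ki(\operatorname{ad}_y^iB)y^{k-i}$. Together with Lemma 2.1(a) and (3.3), it shows that $H$ and $\chi_j(x)$ have norm $\preceq1$ with respect to each $\|\cdot\|_{*k}$. The same holds for $e^{sH}$, $0\le s\le\pi/2$. Indeed, Duhamel's formula expresses its iterated commutators as integrals of products of unitaries and iterated commutators of $H$. Lemma 2.1(b) and Duhamel's formula then give

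$$\|(de^{sH})\xi\|_*\preceq\|\xi\|_{*1}\qquad(d=\partial,\operatorname{ad}_N).\tag{3.6}$$

Put $\xi_j=\chi_j(x)U\psi$. Since $\|x^kU\psi\|_*\preceq1$, we have $\|\xi_j\|_*\preceq2^{-jk}$ for each $k$. This proves the claim about $\chi_J$. By (2.2), it also gives $\|\xi_j\|_{*1}\preceq2^{-3j}$.

Expand $[N,K]$ by the Leibniz rule. The term containing $[N,U]$ is bounded by (3.6). By Lemma 2.1(b) and (3.3), the terms containing $[N,S_j]$ or $[N,\chi_j(x)]$ are each $\preceq2^{-j}$. Hence $\|[N,K]\psi\|_*\preceq1$.

Now suppose $\langle\psi,N\psi\rangle\le\varepsilon n$. Lemma 2.2 and (3.2) show that each of

$$\|W\psi\|_*,\qquad\|(\partial W)\psi\|_*,\qquad\big|\|(\partial T)\psi\|_*-\mu'\big|,\qquad\|\chi_j(x)T\psi\|_*\quad(0<j<J)$$

is $\preceq\varepsilon^{1/2}$. By (2.2), $\|W\psi\|_{*1}\preceq\varepsilon^{1/4}$. Since $\partial U=\partial T+(\partial V)W+V\partial W$, estimate (3.6) gives

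$$\|(\partial U)\psi\|_*\le6\mu+C\mu^{-C}\varepsilon^{1/4}.$$

By (3.1) and the preceding bounds, $\|\xi_j\|_*\preceq\min(\varepsilon^{1/2},2^{-12j})$ for $1\le j\le J$. Hence $\|\xi_j\|_{*1}\preceq\varepsilon^{1/8}2^{-3j}$. As $\partial\chi_j(x)=0$,

$$(\partial K)\psi=G(\partial U)\psi+\sum_{j\ge1}(\partial S_j)\xi_j\otimes|j\rangle.$$

The sum has norm $\preceq\varepsilon^{1/8}$ by Lemma 2.1(b). For small $\eta$, the errors total at most $\mu$. □

**Assertion 2.** *There is a function $0\le\gamma\le2$, with $\gamma(k)\le50\mu^2/n$ for $k\le\varepsilon n$, such that*

$$\mathbb EK^\dagger x_vK-x_v=-\gamma(N)x_v+O(n^{-1.41})$$

*in operator norm.*

*Proof.* By (3.5), $\mathbb EK^\dagger Z_iK$ has nonzero entries only between $|I\rangle$ and $|I\cup\{i\}\rangle$, where $i\notin I$. These entries are real and depend only on $k=|I|$. Denote them by $1-\gamma(k)$, and set $\gamma(n)=\gamma(n-1)$. The error in the asserted formula is at most $\sqrt n\max_k|\gamma(k+1)-\gamma(k)|$.

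In the notation of Lemma 2.2, $-\gamma(k)$ is an integral of $\langle+|F'|-\rangle\,\omega^{n-1-k}\bar\omega^k$ over pairs of rotations. Increasing $k$ by one changes this integrand by $O(L^4/n^2)$. The error is therefore $O(\|K\|_{[4]}^2n^{-3/2})=O(n^{-1.41})$.

Finally, $2\gamma(k)=\|[Z_i,K]|I\rangle\|_*^2$ for $i\notin I$. Apply Assertion 1 to $|I\rangle$ and average over $v$. This gives $2(n-k)\gamma(k)\le49\mu^2$ for $k\le\varepsilon n$. □

### B. Retention

Let $\psi_t$ be the state after epoch $t$. Expectations now include all the examples, and estimates are uniform in $t\le m$.

**Assertion 3.** *The quantities $\|1_{\{N>\varepsilon n/2\}}\psi_t\|_*$ and $\|1_{\{N>n/4\}}\chi_j(x)U\psi_{t-1}\|_*$ are negligible.*

*Proof.* By (3.5) and permutation symmetry, $\mathbb EK^\dagger h(N)K$ is a function of $N$ for every $h$. The successive laws of $N$ are therefore the marginals of a Markov chain started at zero. Its increment $\Delta$ from the state $|I|$ satisfies

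$$\mathbb E\Delta^{2k}=\|(\operatorname{ad}_N^kK)|I\rangle\|_*^2.$$

Assertion 1 gives $\mathbb E|\Delta|\preceq1$, so the total drift is at most $\varepsilon n/4$ for small $\eta$. By Lemma 2.1(c) and (3.4), $\Delta$ has $L^{2k}$ norm at most $n^{0.02+o(1)}$. Burkholder's inequality bounds the $L^{2k}$ norm of the martingale part by $n^{0.52+o(1)}$. Markov's inequality, with $k$ arbitrary, proves the first claim.

The operator $\chi_j(x)U$ has the same symmetries as $K$. It therefore suffices to prove the second claim for inputs $|I\rangle$ with $|I|\le\varepsilon n/2$. For these, it follows from Lemma 2.1(c), (3.4), and Markov's inequality. □

**Assertion 4.** *If the field of $u^{(t)}$ were measured just after epoch $t$, it would be below $2\mu_t$ with probability at most $n^{-30}$.*

*Proof.* Outcome $j=0$ of the repair step guarantees a field of at least $2\mu_t$. Outcome $J$ has negligible probability.

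For $0<j<J$, put $\xi=\chi_j(x)U\psi_{t-1}$, $\theta=\theta_j$, and $\lambda=100\ell/\theta$. We have

$$S_j^\dagger xS_j=x\cos(\theta/\sqrt n)+\sqrt n\,\bar X\sin(\theta/\sqrt n).$$

Consequently $e^{-\lambda S_j^\dagger xS_j}=e^{-\lambda x}Be^{-\lambda\theta\bar X}$, where each tensor factor of $B$ is $1+O((\lambda\theta^2+\lambda^2\theta)n^{-3/2})$. In particular, $\|B\|\le2$.

The vector $\xi$ is supported on $x\ge-\theta/16$. By Assertion 3 it is, up to a negligible error, supported on $\bar X\ge1/2$. That error remains negligible after multiplication by $e^{\lambda\theta}=n^{100}$. Thus

$$\|1_{\{x<1\}}S_j\xi\|_*^2\le2e^\lambda\|e^{-\lambda x}\xi\|_*\|e^{-\lambda\theta\bar X}\xi\|_*\le4e^{\lambda\theta(1/64+1/16-1/2)}\le n^{-40}.$$

Sum over $j$. □

**Assertion 5.** *If $D$ is large enough, each inequality in* (1.1) *fails with probability $O(n^{-2})$.*

*Proof.* Fix $s$, and put $v=u^{(s)}$, $\lambda=5\ell/\mu_s$, and $g(y)=(1+e^{\lambda y})^{-1}$. Then

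$$|g^{(k)}|\le C_k\lambda^kg,\qquad|yg'(y)|\le10\ell\,g(y)+n^{-9}.\tag{3.7}$$

Let $M_t=\|g(x_v)\psi_t\|_*^2$. Assertion 4 gives $M_s\le2n^{-20}$, and the failure probability is at most $4M_m$.

Fix $t>s$ and condition on the first $t-1$ examples. Put $\phi_k=g^{(k)}(x_v)\psi_{t-1}$ and $B_k=\operatorname{ad}_{x_v}^kK$. For $\phi$ independent of $u^{(t)}$, Lemma 2.1(c) and (3.4) give

$$\|B_k\phi\|_*\le n^{-0.48k+o(1)}\|\phi\|.\tag{3.8}$$

Apply Taylor's formula with integral remainder to $e^{i\alpha x_v}Ke^{-i\alpha x_v}$, and integrate using (2.1). The result is

$$g(x_v)K\psi_{t-1}=\sum_{k=0}^7\frac{B_k\phi_k}{k!}+\varrho,\qquad\|\varrho\|_*\le n^{-3.8}.$$

Let $E=\mathbb EK^\dagger B_1$, the Hermitian operator of Assertion 2. The Leibniz rule gives $\mathbb EK^\dagger B_2=\mathbb EB_1^\dagger B_1+[x_v,E]$. Hence

$$\begin{aligned}\|g(x_v)K\psi_{t-1}\|_*^2={}&\|\phi_0\|^2+2\operatorname{Re}\langle\phi_0,E\phi_1\rangle+\|B_1\phi_1\|_*^2+\operatorname{Re}\mathbb E\langle B_1\phi_0,B_1\phi_2\rangle\\&+\operatorname{Re}\langle\phi_0,[x_v,E]\phi_2\rangle+O(n^{-1.4}\|\phi_0\|^2+n^{-3.5}).\end{aligned}\tag{3.9}$$

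First consider the term containing $[x_v,E]$. Write $g''=hg$, where $h=\lambda^2(1-g)(1-2g)$. Since $[x_v,E]$ is anti-Hermitian, this term equals $\frac12\langle\phi_0,[[x_v,E],h(x_v)]\phi_0\rangle$. By (2.1), its absolute value is at most $C\lambda^3\|\operatorname{ad}_{x_v}^2E\|\|\phi_0\|^2$. The operator $\operatorname{ad}_{x_v}^2E$ is a combination of the $\mathbb EB_k^\dagger B_{3-k}$. By (3.8), the term is absorbed into the error in (3.9).

A polynomial of degree $d$ in $x_v$ raises $N$ by at most $d$. Jackson's theorem with $d=\lfloor\varepsilon n/2\rfloor$, together with Assertion 3, therefore shows that the parts of $\phi_0,\phi_1,\phi_2$ on $\{N>\varepsilon n\}$ are negligible in mean square.

Apply Assertions 1 and 2 to the remaining parts, and use (3.7). The second, third, and fourth terms of (3.9) are then each at most $C\lambda^2\mu_t^2\|\phi_0\|^2/n$, up to errors of the stated size on average. Thus

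$$M_t\le\big(1+C\lambda^2\mu_t^2/n+O(n^{-1.4})\big)M_{t-1}+O(n^{-3.5}),$$

where $C$ does not depend on $D$. Since $\sum_{t>s}\mu_t^2\le\mu_s^2n/(2D\ell)$, iteration gives $M_m=O(n^{25C/(2D)-2.5})$. Choose $D\ge25C$. □

A union bound over the examples proves (a).

### C. The limit of quantum memory

An algorithm can simulate additional examples without additional memory. It therefore suffices to prove each of (b) and (c) for one value of $m$ not exceeding the stated bound.

For (b), take $k^*=\lceil6\log\ell\rceil+2$ consecutive blocks of $b=\lceil128n/\ell\rceil$ examples. Let $a_k$ be the average field of block $k$ at the output $w$. Put $\varepsilon=n^{-\delta/2}$ and $\tau=n^{-\delta/20}$. Call a quantity *polynomially small* if it is $O(n^{-c_\delta})$ for some $c_\delta>0$.

Fix $k<k^*$. Let $\mathbf U$ be block $k$, and let $\rho(\mathbf U)$ be the memory at its end, averaged over the earlier examples. Form $\mathbf V$ and $\Psi$ as in Lemma 2.4. If $N_s$ counts the excitations in row $s$ of the first register, then

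$$\frac1b\sum_s\langle\Psi,N_s\Psi\rangle\le n^{1-\delta/2+o(1)}.\tag{3.10}$$

Given the later examples $\mathcal F$, the rest of the algorithm is a measurement on $M$ with outcome $w$. After adding an ancilla, we may assume that it is projective. It commutes with all operators on the first register, and $\Psi$ does not depend on $\mathcal F$.

Measuring the first register in the $Z$ basis reproduces the joint law of $(\mathbf V,\mathcal F,w)$. Let $x_s=n^{-1/2}\sum_iw_iZ_{s,i}$ be the field of row $s$ of $\mathbf V$. In the original experiment the resampling is independent of $(\mathbf U,w)$. Bernstein's inequality therefore gives, outside an event of negligible probability,

$$\big|x_s-(1-\varepsilon)\langle w,u^{(s)}\rangle/\sqrt n\big|\le\tau\quad\text{for all rows }s.\tag{3.11}$$

**Assertion 6.** *Outside an event of polynomially small probability, success implies $a_k\ge4a_{k+1}-2\tau$.*

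*Proof.* Put $\theta^2=\ell/2$ and $z=-\theta(bn)^{-1/2}\sum_tu^{(t)}$, where the sum is over block $k+1$. The coordinates of $z$ are independent and symmetric, with variance $\theta^2/n$. Also

$$\langle w,z\rangle/\sqrt n=-\theta\sqrt{b/n}\;a_{k+1},\qquad\theta\sqrt{b/n}\ge8.$$

On row $s$, compare $R_z$ with the diagonal operator $M_z=\prod_i(\cos\frac{z_i}2+Z_{s,i}\sin\frac{z_i}2)$. Averaging qubit by qubit gives $\mathbb EM_z^2=1$ and $\mathbb ER_z^\dagger M_z=(1-2\mathbb E\sin^2\frac{z_1}2)^{N_s}$. Therefore

$$\|(R_z-M_z)\Psi\|_*^2\le\frac{\theta^2}n\langle\Psi,N_s\Psi\rangle.\tag{3.12}$$

Let $G_s$ be the event that $x_{s'}\ge-\tau$ for all $s'\ne s$, and put $\Gamma_s=G_s\cap\{x_s<-\tau\}$. We identify these events with their projections. Take a smooth step $0\le f\le1$ that equals one below $-2\tau$ and zero above $-\tau$.

Apply Lemma 2.3 for each $\mathcal F$ and $w$, and then apply (3.12). Since $G_s$ commutes with $R_z$,

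$$\big\|G_sf\big(x_s+\langle w,z\rangle/\sqrt n\big)\Psi\big\|_*\le\|\Gamma_sM_z\Psi\|_*+e_s.$$

By (3.10), the root mean square of the errors $e_s$ is at most $\tau^{-2}n^{-\delta/4+o(1)}$, which is polynomially small.

The array $\mathbf V$ is uniform and independent of $z$, so $\mathbb E\langle\Psi,M_z^4\Psi\rangle\le e^{\theta^2}=\sqrt n$. Cauchy–Schwarz gives $\|\Gamma_sM_z\Psi\|_*^2\le(\sqrt n\,\mathbb P(\Gamma_s))^{1/2}$. The events $\Gamma_s$ are disjoint, so the average of this bound over $s$ is at most $(\sqrt n/b)^{1/2}$.

Success and (3.11) imply every $G_s$, as well as $a_{k+1}\ge0$. By Markov's inequality, outside an event of polynomially small probability they also imply $x_s>8a_{k+1}-2\tau$ for at least half the rows. The corresponding examples have field at least $8a_{k+1}-3\tau$, and the others have nonnegative field. □

By Cauchy–Schwarz, $\mathbb Ea_1^2\le n/b$, so $a_1\le\ell$ with probability $1-o(1)$. Iterating Assertion 6 shows that, outside an event of probability $o(1)$, success implies

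$$a_{k^*-1}\le4^{-(k^*-2)}\ell+\tau\le\ell^{-6}.$$

The next assertion therefore proves (b). The idea is that very narrow fields force large conjugate momenta. Measuring those momenta would locate $w$ before the last block has arrived.

**Assertion 7.** *The probability that the algorithm succeeds and $a_{k^*-1}\le\ell^{-6}$ tends to zero.*

*Proof.* Use the vector $\Psi$ for block $k^*-1$. Put $\mu=\ell^{-4}$ and call row $s$ *bad* if $|x_s|>\mu$. Choose distinct rows $s_1,\dots,s_d$ uniformly at random, where $d=\lfloor n/\ell^3\rfloor$. Measure $w$, and measure the unchosen rows in the $Z$ basis.

Let $\mathcal E$ be the event that $w$ satisfies the last block and at most $b/\ell$ unchosen rows are bad. On the event in the assertion, at most $b/\ell$ examples of block $k^*-1$ have field above $\ell^{-5}$. By (3.11), it thus suffices to show $\mathbb P(\mathcal E)\to0$.

If the chosen rows were also measured in the $Z$ basis, then on $\mathcal E$ at most $2b/\ell$ rows would be bad in all. Since $s_j$ is uniform,

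$$\mathbb P(\mathcal E,\ s_j\text{ bad})\le2/\ell.\tag{3.13}$$

Instead, measure the chosen rows in the $Y$ basis, obtaining $y_1,\dots,y_d\in\mathbb B^n$. These outcomes are independent of the last block, because $\Psi$ is. Let $w_j$ be the component of $w$ orthogonal to $y_1,\dots,y_j$.

The ball of radius $\sqrt n$ in the span of the $y_j$ has a $1$-net of size $(3\sqrt n)^d=e^{o(b)}$. By Lemma 2.5, outside an event of probability $o(1)$, $\mathcal E$ implies $\|w_d\|^2\ge n/\ell^2$. Hence the events

$$\mathcal E_j=\mathcal E\cap\{\|w_{j-1}\|^2\ge n/\ell^2\}$$

have probability $\mathbb P(\mathcal E)-o(1)$, uniformly in $j$.

Neither $\mathcal E_j$ nor $w_{j-1}$ involves a measurement on row $s_j$. On $\mathcal E_j$, put $z=4\mu\sqrt n\,w_{j-1}/\|w_{j-1}\|^2$. Then $\|z\|\le1$ and $\langle w,z\rangle/\sqrt n=4\mu$.

Let $\xi$ be the unnormalized state after measuring $w$, the unchosen rows, and rows $s_1,\dots,s_{j-1}$. Take a smooth bump $0\le f\le1$ that equals one on $[-\mu,\mu]$ and vanishes outside $[-2\mu,2\mu]$. Both $1-f(x_{s_j})$ and $f(x_{s_j}+4\mu)$ vanish unless row $s_j$ is bad. Lemma 2.3, applied on that row, gives

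$$|\langle\xi,R_z\xi\rangle|\le\|\xi\|\Big(2\|1_{\{s_j\text{ bad}\}}\xi\|+C\mu^{-2}n^{-1/2}\|(N_{s_j}+1)^{1/2}\xi\|\Big).$$

Sum over the outcomes in $\mathcal E_j$, and average over $\mathcal F$ and the chosen rows. By Cauchy–Schwarz, (3.10), and (3.13), the result is $o(1)$.

In the $Y$ basis, $R_z$ is multiplication by $e^{i\langle z,y_j\rangle/2}$. Since $1-\cos t\le t^2/2$, we obtain

$$\mathbb P(\mathcal E)-o(1)\le\frac18\,\mathbb E\big[1_{\mathcal E_j}\langle z,y_j\rangle^2\big]\le2\mu^2\ell^4\,\mathbb E\frac{\langle w_{j-1},y_j\rangle^2}n.$$

But $\langle w_{j-1},y_j\rangle^2/n\le\|w_{j-1}\|^2-\|w_j\|^2$, and these differences sum to at most $n$. Averaging over $j$ gives $\mathbb P(\mathcal E)\le2\mu^2\ell^4n/d+o(1)=o(1)$. □

### D. The limit of classical memory

A classical memory has a further property: given its present state, the output is independent of the past examples. We use this to show that margins must exceed the entire remaining uncertainty in $w$ by a factor of order $\sqrt\ell$.

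Take $k^*=\lceil\ell\rceil$ blocks of $b=\lfloor400n/(\delta\ell k^*)\rfloor$ examples, and put $m=k^*b$. Let $\sigma_k$ be the memory after block $k$, and let $r=\lceil n^{1-\delta/4}\rceil$.

For independent uniform coordinates $j,i_1,\dots,i_r$, the chain rule gives

$$\sum_{h=1}^r\mathbb E\,I(w_j;w_{i_h}\mid\sigma_k,w_{i_1},\dots,w_{i_{h-1}})\le\log2.$$

By Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. There is thus a fixed set $I_k$ of at most $r$ coordinates such that the covariance matrix $\Sigma$ of $w$, given $\omega=(\sigma_k,w_{I_k})$, satisfies

$$\mathbb E\|\Sigma\|_F^2\le2n^2/r.\tag{3.14}$$

Put $\bar w_k=\mathbb E[w\mid\omega]$, $\xi_k=w-\bar w_k$, and $d_k=\|\xi_k\|$. Let $\nu_\omega$ be the conditional law of $\xi_k$. Further conditioning on the first $k$ blocks does not change this law.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $n^{\delta/2}$. Call $\xi$ *typical* for $\omega$ if

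$$\|\xi\|^2\ge n/\ell^3,\qquad\|\Pi\xi\|^2\le n^{1-\delta/8}.$$

By (3.14), $\mathbb E\|\Pi\xi_k\|^2\le2n^{1-\delta/4}$. Given $\sigma_k$, the vector $\bar w_k$ has at most $2^r$ possible values. Apply Lemma 2.5 to these values and block $k+1$. Outside an event of polynomially small probability, success then implies that $\xi_k$ is typical for every $0\le k<k^*$.

**Assertion 8.** *Let $\theta^2=\delta\ell/20$. Outside an event of probability $o(1)$, success implies*

$$\sum_{s\in\text{block }k}\langle\xi_{k-1},u^{(s)}\rangle\ge\frac{\theta bd_k}3\qquad(1\le k<k^*).$$

*Proof.* Let $\mathbf U$ be block $k$. We discard the exponentially unlikely event $\|\mathbf U\|>C\sqrt n$. Fix a possible value $\omega$ and a set $T$ of $\lfloor b/2\rfloor$ rows, leaving $\mathbf U$ uniformly distributed.

For typical $\xi$ in the support of $\nu_\omega$, put $e=\xi/\|\xi\|$ and $e'=(1-\Pi)e$. Then $\|e\|_\infty\le n^{-1/2+o(1)}$ and $\|e-e'\|\le n^{-\delta/16+o(1)}$. Define

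$$\mathcal A=\{\xi\text{ typical}:\ \langle e,u^{(s)}\rangle\ge-\theta\text{ for all }s\in T\}.$$

We first show that, with overwhelming probability, $\nu_\omega(\mathcal A)<\ell^{-2}$ for all $\omega$ and $T$.

Put $h(y)=\max(0,-y-\theta)$ and $\kappa=n^{-\delta/32}$. The Berry–Esseen theorem gives $\mathbb Eh(\langle e,u\rangle)\ge n^{-\delta/40-o(1)}$, so $\mathbb Eh(\langle e',u\rangle)\ge4\kappa$. For $\xi\in\mathcal A$, in contrast,

$$\sum_{s\in T}h(\langle e',u^{(s)}\rangle)\le\sqrt b\,\|\mathbf U\|\,\|e-e'\|\le\kappa|T|.$$

Draw $J=\lfloor n^{1-3\delta/4}\rfloor$ independent samples from $\nu_\omega$. Call them *spread* if all are typical and $\|\sum_je_j'e_j'^{\mathsf T}\|\le\ell^2$.

Suppose $\nu_\omega(\mathcal A)\ge\ell^{-2}$. Then $\|\mathbb E[e'e'^{\mathsf T}\mid\mathcal A]\|\le\ell^5n^{\delta/2-1}\le1/J$. By the matrix Chernoff bound, the samples are spread and all lie in $\mathcal A$ with probability at least $\ell^{-2J}/2$. In that case

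$$\Phi(\mathbf U):=\sum_j\sum_{s\in T}h(\langle e_j',u^{(s)}\rangle)\le\kappa J|T|.$$

For fixed spread samples, $\Phi$ is convex, has Lipschitz constant at most $\ell\sqrt{J|T|}$, and has mean at least $4\kappa J|T|$. Talagrand's inequality and Fubini's theorem bound the probability that $\nu_\omega(\mathcal A)\ge\ell^{-2}$ by

$$C\ell^{2J}\exp(-c\kappa^2Jb/\ell^2)\le\exp\big(-n^{2-13\delta/16-o(1)}\big).$$

As $q\le n^{2-\delta}$, this survives a union bound over the at most $2^{q+r+b}$ choices of $\omega$ and $T$.

Now use the actual $\omega$, and let $T$ consist of the rows with the smallest values of $\langle\bar w_k,u^{(s)}\rangle$. Given $\omega$ and $\mathbf U$, the vector $\xi_k$ still has law $\nu_\omega$. Outside an event of probability $O(\ell^{-2})$, success therefore yields some $s\in T$ with $\langle\xi_k,u^{(s)}\rangle<-\theta d_k$. Then $\langle\bar w_k,u^{(s)}\rangle>\theta d_k$ for this row, and hence for every row outside $T$.

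Let $z$ be the sum of the rows outside $T$, so that $\|z\|^2\le Cnb$. The conditional second moment of $\langle\xi_k,z\rangle$ is at most $\|\Sigma\|\|z\|^2$. By (3.14), $|\langle\xi_k,z\rangle|\le n^{1.4}$ outside an event of polynomially small probability. On success all fields are nonnegative, and so

$$\sum_{s\in\text{block }k}\langle w,u^{(s)}\rangle\ge\langle w,z\rangle\ge\theta bd_k/2-n^{1.4}.$$

Finally, condition on $\sigma_{k-1}$ and apply Hoeffding's inequality to each of the at most $2^r$ values of $\bar w_{k-1}$. This gives $|\sum_s\langle\bar w_{k-1},u^{(s)}\rangle|\le2\sqrt{bnr}$, except with probability $O(e^{-r})$. Both error terms are $o(\theta bd_k)$. The exceptional probabilities, summed over $k$, total $O(1/\ell)$. □

To finish, fix an arbitrary vertex $w$ and define $\xi_k(w)=w-\bar w_k(\sigma_k,w_{I_k})$. We set undefined conditional means, and the normalization of a zero vector, equal to zero. The vector $\xi_{k-1}(w)$ is determined before block $k$ arrives. Hence

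$$S(w)=\sum_{k=1}^{k^*-1}\ \sum_{s\in\text{block }k}\frac{\langle\xi_{k-1}(w),u^{(s)}\rangle}{\|\xi_{k-1}(w)\|}$$

satisfies $\mathbb Ee^{tS(w)}\le e^{mt^2/2}$. With probability at least $1-(2/e)^n$, every vertex therefore has $S(w)\le\sqrt{2mn}$.

For a successful output, Assertion 8 and the arithmetic–geometric mean inequality give, outside an event of probability $o(1)$,

$$S(w)\ge\frac{\theta b}3\sum_{k=1}^{k^*-1}\frac{d_k}{d_{k-1}}\ge\frac{\theta b(k^*-1)}3\Big(\frac{d_{k^*-1}}{d_0}\Big)^{1/(k^*-1)}=(1-o(1))\frac{\theta m}3.$$

The last step uses $n/\ell^3\le d_k^2\le4n$. The two bounds on $S(w)$ force $m\le(360+o(1))n/(\delta\ell)$, whereas $m\sim400n/(\delta\ell)$. Thus the success probability tends to zero. This proves (c) and completes the proof of the Main Theorem.

The first statement of the corollary follows from (a) and (b). The second follows from (a) and from (c), applied for every fixed $\delta$.
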